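\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\by}{\mathbf y}
\newcommand{\bh}{\mathbf h}
\newcommand{\be}{\mathbf e}
\newcommand{\bi}{\mathbf i}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Prob}[1]{{\rm Prob}\left\{#1\right\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Sharp Form of Gordon's Bound\\ for a Real Gaussian Tensor of Arbitrary Format}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

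\begin{abstract}
We determine the expected largest $\ell^2$-singular value of a real standard Gaussian tensor up to an absolute \emph{additive} constant, for every order and all dimensions $n_j\ge2$. The answer is the minimum of an explicit function of one variable. The same holds when groups of the unit vectors are required to coincide, which covers, after normalization, the largest Z-, M- and C-eigenvalues. For fixed order at least three we obtain a finer error term and a variance bound. In particular, for size $n\times n\times k$ with $k\to\infty$ and $k/n\to0$, the expectation is $2\sqrt n+(\frac14+o(1))\,n^{-1/6}(k\log\frac nk)^{2/3}$, whereas the Gordon-type bound is $2\sqrt n+\sqrt k$. We also show that the bound $3\sqrt n$ stated by Yang for the largest C-eigenvalue fails for large $n$.

\noindent{\bf Keywords:} Gaussian tensor; spectral norm; lower bound; Gaussian comparison; Kac--Rice formula
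\end{abstract}

\noindent{\bf AMS subject classifications.} 15A69, 15A18, 60G15, 60B20

\section{Introduction}

For a standard Gaussian $m\times n$ matrix, Gordon's bound $\sqrt m+\sqrt n$ is within an absolute constant of the expected largest singular value, whatever the shape of the matrix. Yang \cite{yang} carried the bound over to tensors. He obtained $\sum_j\sqrt{n_j}$ for the largest singular value (see also \cite{cw}) and stated bounds of the same kind for the largest Z-, M- and C-eigenvalues. This note finds out how far these four bounds can be improved. We give a formula that is within an absolute constant of the expectation for all orders, dimensions and partial symmetries, so that no upper bound can beat it by more than a constant. For fixed order $p\ge3$, a simpler formula has an error that tends to zero as the second largest dimension grows. It yields the exact second-order term for thin tensors whose third largest dimension tends to infinity, and it shows that the constant $3$ in the C-eigenvalue bound of \cite{yang} must be replaced by about $3.270$. The $\ell^d$-singular values and H-eigenvalues are not treated here.

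The closest earlier results come from spherical spin glasses and concern a fixed order, with dimensions tending to infinity in fixed proportions. For symmetric tensors the leading term is in \cite{abc}, and the fluctuations are in \cite{sz}. For several groups of vectors, Subag \cite{subag} computed the leading term assuming convergence of free energies, and Dartois and McKenna \cite{dm1} proved the corresponding upper bound for nonsymmetric tensors. Matching lower bounds were obtained for two groups of high degree in \cite{kivimae} and for balanced formats in \cite{bs,stojnic}. Chen and Mourrat \cite{cm} recently identified the limiting free energy in general. These results on several groups have precision $o(\sqrt n)$, which is too coarse to see the third dimension of a thin tensor. Non-asymptotic \emph{upper} bounds appear in \cite{ts,stojnic,dm2}, and our upper bounds are variants of Stojnic's \cite{stojnic}. Our contribution is the lower bound, with its additive precision and its uniformity in the format. A $(\log n)^{2/3}$ correction similar to our thin-tensor term was found for the numerical radius of a random matrix in \cite{bc}.

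\section{Main Results}

Let $d\ge1$, and let $n_j\ge2$ and $k_j\ge1$ be integers, $1\le j\le d$. Let $\A\in\bigotimes_{j=1}^d(\R^{n_j})^{\otimes k_j}$ have independent standard normal entries. Its order is $p:=\sum_jk_j$. For a tuple $\bu=(\bu_1,\ldots,\bu_d)$ of Euclidean unit vectors $\bu_j\in\R^{n_j}$, put
\[
\cP(\bu):=\bigotimes\nolimits_{j=1}^d\bu_j^{\otimes k_j},\qquad \rho=\rho(\A):=\max_{\bu}\ip{\A}{\cP(\bu)}.
\]
If every $k_j=1$, then $\rho$ is the largest singular value of $\A$. With $g$ a standard normal variable, define
\[
\ell_m(t):=\int_0^t\Big(\sqrt{m+\tfrac{s^2}4}-\tfrac s2\Big)ds
= m\operatorname{arsinh}\frac t{2\sqrt m}+\frac t4\big(\sqrt{t^2+4m}-t\big),\qquad
\delta_N:=\log\frac{\E|g|^N}{(N/e)^{N/2}}.
\]

\begin{theorem}\label{th:all}
Let
\[
\Psi:=\min_{t\ge4}\Big\{\frac t2+\frac1t\sum_{j=1}^d\Big(\ell_{n_j-1}\big(t\sqrt{k_j}\big)-\delta_{n_j-1}\Big)\Big\}.
\]
There is an absolute constant $C$ such that, for all $d\ge1$, $n_j\ge2$ and $k_j\ge1$,
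\[
|\E\rho-\Psi|\le \frac C{\log(d+1)}.
\]
\end{theorem}

For fixed order a simpler formula is available. List each number $n_j/k_j$ exactly $k_j$ times, and sort the list as $m_1\ge\cdots\ge m_p$. Put
\[
\Phi=\Phi(m_1,\ldots,m_p):=\inf_{t>0}\Big\{\frac t2+\frac1t\sum_{i=1}^p\ell_{m_i}(t)\Big\}.
\]
As $t\to0$, the expression in braces tends to $\sum_j\sqrt{k_jn_j}$, which is the bound given by the method of \cite{yang}.

\begin{theorem}\label{th:fixed}
Let $p\ge3$ and $\tau:=m_2^{1/6}\big(m_3\log(em_2/m_3)\big)^{1/3}$. With $C_p$ depending only on $p$,
\[
\Phi-C_p\frac{\log(2+m_2)}{\tau}\le\E\rho\le\Phi,\qquad \Var\rho\le C_p\frac{\log(2+m_2)}{\tau^2}.
\]
\end{theorem}

Thus, for fixed $p\geq3$, the fluctuations vanish as $m_2\to\infty$, while \cite[Corollary 2.1]{yang} gives a window of constant width. The error is also small enough to resolve the effect of the short modes of a thin tensor.

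\begin{corollary}\label{cor:thin}
Fix $p\ge3$. If $m_3\to\infty$ and $m_3/m_2\to0$, with $m_1\ge m_2$ arbitrary, then
\[
\E\rho=\sqrt{m_1}+\sqrt{m_2}+\big(2^{-7/3}+o(1)\big)\Big(\frac1{\sqrt{m_1}}+\frac1{\sqrt{m_2}}\Big)^{1/3}\Big((m_3+\cdots+m_p)\log\frac{m_2}{m_3}\Big)^{2/3}.
\]
\end{corollary}

Let $\rho_z,\rho_m,\rho_c$ be the largest Z-, M- and C-eigenvalues of the symmetric, partially symmetric and piezoelectric-type Gaussian tensors of \cite[Definitions 2.1--2.3]{yang}. They are the maxima, over unit vectors, of centered Gaussian processes with respective covariances
\begin{equation}\label{eq:zmc}
p\ip{\bu}{\bu'}^p,\qquad 2\ip{\bu}{\bu'}^2\ip{\bv}{\bv'}^2,\qquad 2\ip{\bu}{\bu'}\ip{\bv}{\bv'}^2 .
\end{equation}
All vectors lie in $\R^n$, except that $\bu\in\R^m$ in the second case. The bounds stated in \cite{yang} are $p\sqrt n$, $2\sqrt m+2\sqrt n$ and $3\sqrt n$.

\begin{corollary}\label{cor:zmc}
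As $n\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] For fixed $p\ge3$, $\E\rho_z=\Phi(1,\ldots,1)\sqrt n+O(\log n/\sqrt n)$.
\item[(ii)] Uniformly in $2\le m\le n$, $\E\rho_m=\Phi(n,n,m,m)+O(n^{-1/6}m^{-1/3}\log n)$. If $m\to\infty$ and $m/n\to0$, then
\[
\E\rho_m=2\sqrt n+\big(2^{-4/3}+o(1)\big)\,n^{-1/6}\big(m\log(n/m)\big)^{2/3}.
\]
\item[(iii)] $\E\rho_c=\Phi(2,1,1)\sqrt n+O(\log n/\sqrt n)$, and $\Phi(2,1,1)\ge\frac43(1+\sqrt2)>3.2$.
\end{enumerate}
\end{corollary}

Numerically, $\Phi(2,1,1)\approx3.270$. Hence \cite[Theorem 2.4]{yang} is false for large $n$ in the normalization given there; the argument indicated there yields $(2+\sqrt2)\sqrt n$. When the dimensions are proportional, the leading constants in Corollary \ref{cor:zmc} can also be extracted from the works cited in the introduction.

\subsection{Proofs}

The lower bound rests on showing that a critical point conditioned to have a height slightly above $\Psi$ is very likely to be the global maximizer. The idea of controlling the whole landscape around a conditioned critical point is taken from Huang and Sellke \cite{hs}. They treat one sphere, asymptotically, by Guerra's interpolation. We use instead one comparison inequality and the scalar inequality of Lemma \ref{lem:key}. Below, $C$ and $c$ are positive absolute constants that may change from line to line.

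We first record some properties of $\ell_m$. Put $a=\ell_m'(T)$, $z=a^2/m\in(0,1]$ and $\eta_m(T):=\ell_m(T)-Ta$. Then $a(a+T)=m$, $Ta=m(1-z)$, and
\begin{equation}\label{eq:ell}
T^2=\frac{m(1-z)^2}z,\quad \ell_m=\frac m2(1-z-\log z),\quad \eta_m=\frac m2(z-1-\log z),\quad \ell_m''=-\frac z{1+z}.
\end{equation}
So $\ell_m$ is concave, while $\ell_m'$ and $\ell_m(T)+T^2/4$ are convex. Also $\ell_m(t\sqrt k)=k\ell_{m/k}(t)$, and likewise for $\eta$. From $T/\sqrt m\le z^{-1/2}\le1+T/\sqrt m$ we get
\begin{equation}\label{eq:log}
m\log\frac T{\sqrt m}\le\ell_m(T)\le m\log\Big(1+\frac T{\sqrt m}\Big)+\frac m2,\qquad \eta_m(T)\ge m\Big(\log\frac T{\sqrt m}-\frac12\Big).
\end{equation}
Moreover,
\begin{equation}\label{eq:cubic}
\eta_m(T)=\int_0^Ts|\ell_m''(s)|\,ds=\int_0^T\frac s2\Big(1-\frac s{\sqrt{s^2+4m}}\Big)ds\ge\frac{T^2}4-\frac{T^3}{12\sqrt m},
\end{equation}
so $\eta_m(T)$ increases in both $m$ and $T$. For $m\le T^2$ this gives $\eta_m(T)\ge m/6$, which we average with \eqref{eq:log} using the weights $\frac9{10}$ and $\frac1{10}$. Thus
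\begin{equation}\label{eq:eta}
\eta_m(T)\ge\frac{T^2}6\quad\text{if }m\ge T^2,\qquad \eta_m(T)\ge\frac m{10}\log\frac{eT}{\sqrt m}\quad\text{if }m\le T^2.
\end{equation}

\begin{lemma}\label{lem:key}
If $T,r,s,\hat r,\hat s\ge0$ and $r^2+s^2=\hat r^2+\hat s^2=1$, then
\[
\ell_m(Tr\hat r)+\ell_m(Ts\hat s)\le\ell_m(T)+\tfrac12(Ts\hat r)^2 .
\]
\end{lemma}
\begin{proof}
By scaling and continuity we may take $m=1$, $T>0$ and $r,\hat r\in(0,1)$. Put $T_0=Tr\hat r$, $T_1=Ts\hat s$ and $y=(Ts\hat r)^2$. Let $z,z_0$ correspond to $T,T_0$ in \eqref{eq:ell}, and let $q=z/z_0\in(0,1)$. The tangent to $\ell_1$ of slope $\sqrt q$, and formula \eqref{eq:ell}, give
\[
\ell_1(T_1)\le T_1\sqrt q+\tfrac12(q-1-\log q),\qquad \ell_1(T)-\ell_1(T_0)=\tfrac12(z_0-z-\log q).
\]
It therefore suffices to prove $2T_1\sqrt q\le y+(1-q)(1+z_0)$. We have
\[
T_1^2(y+T_0^2)=y(T^2-T_0^2-y),\quad T_0^2=\frac{(1-z_0)^2}{z_0},\quad q(T^2-T_0^2)=(1-q)\Big(\frac1{z_0}-qz_0\Big).
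\]
Substituting these relations and comparing coefficients of the powers of $y$ shows that
\[
(y+T_0^2)\Big[\big(y+(1-q)(1+z_0)\big)^2-4qT_1^2\Big]=\big(y-(1-q)(1-z_0)\big)^2(y+T_0^2+4)\ge0.\qedhere
\]
\end{proof}

The letter $\bh$ denotes a standard Gaussian vector of the appropriate dimension. The next lemma is a weighted form of Mourtada's comparison theorem for the Wills functional \cite[Theorem 4.1]{mourtada}.

\begin{lemma}\label{lem:comp}
Let $\mathbf x,\by$ map a set $V$ into Euclidean spaces, with $\|\mathbf x(u)-\mathbf x(u')\|\le\|\by(u)-\by(u')\|$ for all $u,u'\in V$. For every $\mu:V\to\R$,
\[
\E\sup_{u\in V}e^{\ip{\bh}{\mathbf x(u)}-\|\mathbf x(u)\|^2/2+\mu(u)}\le\E\sup_{u\in V}e^{\ip{\bh}{\by(u)}-\|\by(u)\|^2/2+\mu(u)}.
\]
\end{lemma}
\begin{proof}
By separability and monotone convergence we may take $V$ finite. Let $\Sigma$ move linearly from the Gram matrix of $\mathbf x$ to that of $\by$. Let $Z$ be Gaussian with covariance $\Sigma$ and means $\mu(i)-\Sigma_{ii}/2$. For $\beta\ge1$, the function $f(Z)=(\sum_ie^{\beta Z_i})^{1/\beta}$ satisfies $\sum_l\partial_{il}f=\partial_if$, and $\partial_{il}f\le0$ for $i\ne l$. The derivative of $\E f(Z)$ along the path is therefore
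\[
\frac12\sum_{i,l}\dot\Sigma_{il}\E\partial_{il}f-\frac12\sum_i\dot\Sigma_{ii}\E\partial_if
=-\frac14\sum_{i\ne l}(\dot\Sigma_{ii}+\dot\Sigma_{ll}-2\dot\Sigma_{il})\E\partial_{il}f\ge0.
\]
Now let $\beta\to\infty$.
\end{proof}

Write $W(Y,f):=\E\sup_{\by\in Y}\exp(\ip{\bh}{\by}-\|\by\|^2/2-f(\by))$ and $W(Y):=W(Y,0)$.

\begin{lemma}\label{lem:W}
Let $N\ge1$ be an integer, $B\ge1$ and $T,\kappa>0$. Then $\delta_N\le\log2$, and:
\begin{enumerate}
\item[(i)] $W([0,B])\le1+B$ and $W(\R^N,\kappa\|\cdot\|^2/2)=(1+1/\kappa)^{N/2}$;
\item[(ii)] for the centered sphere $Y$ of radius $T$ in $\R^N$, $W(Y)\le e^{\ell_N(T)}$;
\item[(iii)] for the centered ball $Y$ of radius $B$ in $\R^N$, $W(Y,\ell_N(\|\cdot\|))\le4B$;
\item[(iv)] for a hemisphere $Y$ of the centered sphere of radius $T$ in $\R^{N+1}$,
\[
\log W(Y)\le\ell_N(T)-\delta_N+\min\{1,\sqrt N/T\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
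Part (i) is a direct integration. Let $\chi_N$ be the norm of a standard Gaussian vector in $\R^N$. Put $W_N=\E e^{T\chi_N-T^2/2}$, $a=\ell_N'(T)$ and $r=T+a=N/a$. The inequality $2\chi_N\le r+\chi_N^2/r$ gives $W_N\le(r/a)^{N/2}e^{Ta/2}=e^{\ell_N(T)}$, which is (ii).

The function $T\mapsto T\chi_N-T^2/2-\ell_N(T)$ has second derivative at least $-1$. Its maximum on $[0,B]$ thus exceeds its maximum on $\{0,1,\ldots,\lceil B\rceil\}$ by at most $1/8$. By (ii), the quantity in (iii) is at most $e^{1/8}(B+2)\le4B$.

Polar coordinates and $y_+^N\le r^Ne^{N(y/r-1)}$ give
\[
W_{N+1}=\frac{2\E(T+g)_+^N}{\E|g|^N}\le\frac{2r^Ne^{-a^2/2}}{\E|g|^N}=2e^{\ell_N(T)-\delta_N}.
\]
Letting $T\to0$ shows $\delta_N\le\log2$. Next, $\E(\chi_N-T)e^{T\chi_N}$ is a positive multiple of $\E[g(T+g)^{N-1}\mathbf 1_{g>-T}]\ge0$. Hence
\[
W_{N+1}=\E[\chi_Ne^{T\chi_N-T^2/2}]/\E\chi_N\ge TW_N/\sqrt N.
\]
Clearly also $W_{N+1}\ge W_N$. Since a hemisphere has $W(Y)=(W_{N+1}+W_N)/2$, part (iv) follows.
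\end{proof}

Put $N_j:=n_j-1$, $T_j:=t\sqrt{k_j}$, $L_j:=\ell_{N_j}(T_j)-\delta_{N_j}$, and
\begin{gather*}
\Theta(t):=\frac{t^2}2+\sum_jL_j,\qquad I(t):=t\Theta'(t)-\Theta(t)=\frac{t^2}2-\sum_j\big(\eta_{N_j}(T_j)-\delta_{N_j}\big),\\
K(t):=\min\{t/\log t,\ d\log t\},\qquad J_0:=\{j:N_j>T_j^2\}.
\end{gather*}
Then $\Psi=\min_{t\ge4}\Theta(t)/t$. The function $\Theta''$ is increasing and at most $1$. Also $I(t)\sim t^2/2$ as $t\to\infty$, and $K(t)\ge\log t$ for $t\ge4$. We shall use the elementary inequality $1-\prod_iq_i\le\sum_i(1-q_i)$ for $q_i\in[-1,1]$, and its consequence \cite[Lemma 2.1]{yang}
\begin{equation}\label{eq:contr}
\|\cP(\bu)-\cP(\bu')\|^2\le\sum\nolimits_jk_j\|\bu_j-\bu_j'\|^2,
\end{equation}
where tensors carry the Frobenius norm.

\begin{lemma}\label{lem:upper}
Suppose $t\ge4$ and $I(t)\ge0$. Then $L_j\ge\eta_{N_j}(T_j)-\delta_{N_j}>0$ for all $j$, and
\begin{equation}\label{eq:size}
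d\le4t^2,\qquad\sum_{j\in J_0}k_j\le18,\qquad\sum_{j\notin J_0}N_j\le30t^2,\qquad\sum_j\min\Big\{1,\frac{\sqrt{N_j}}{T_j}\Big\}\le CK(t).
\end{equation}
Moreover, $\log\E e^{t\rho}\le\Theta(t)+CK(t)$.
\end{lemma}
\begin{proof}
We have $\eta_{N_j}(T_j)\ge\eta_1(4)\ge\log4-\frac12\ge\frac54\log2\geq\frac54\delta_{N_j}$. This proves the first claim, and with $I(t)\ge0$ it gives $\sum_j\eta_{N_j}(T_j)\le3t^2$. The first three bounds in \eqref{eq:size} follow from this and \eqref{eq:eta}. The function $y\log(eT_j/y)$ increases on $[1,T_j]$, so \eqref{eq:eta} also gives $\sqrt{N_j}/T_j\le10\eta_{N_j}(T_j)/(t\log t)$ for $j\notin J_0$. The last sum in \eqref{eq:size} is thus at most $\min\{d,18+30t/\log t\}$.

Changing the sign of $\bu_j$ changes at most the sign of $\cP(\bu)$. Hence $\E e^{t\rho}\le2\E\sup_\bu e^{t\ip{\A}{\cP(\bu)}}$, with each $\bu_j$ restricted to a hemisphere. By \eqref{eq:contr}, Lemma \ref{lem:comp} applies with $\mathbf x=t\cP(\bu)$ and $\by=(T_j\bu_j)_j$. Lemma \ref{lem:W}(iv) and \eqref{eq:size} finish the proof.
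\end{proof}

We now turn to the lower bound. The tensors $\cP(\bu)$ form a compact manifold $\mathcal M$ of dimension $N:=\sum_jN_j$, on which $\prod_jO(n_j)$ acts transitively. Fix a tuple $\be=(\be_j)_j$ of unit vectors, and let $U:=\{\bu:\ip{\bu_j}{\be_j}>0\text{ for all }j\}$. For $\bu\in U$ write $\bu_j=r_j\be_j+s_j\bv_j$, where $r_j=\cos\varphi_j$, $s_j=\sin\varphi_j$, $0\le\varphi_j<\pi/2$, and $\bv_j$ is a unit vector in $\be_j^\perp\cong\R^{N_j}$. Put
\[
R:=\prod_jr_j^{k_j},\quad\hat r_j:=\frac R{r_j},\quad\hat s_j:=\sqrt{1-\hat r_j^2},\quad\bw_j:=\sqrt{k_j}\,\frac{s_j}{r_j}\bv_j,\quad\bw:=(\bw_j)_j\in\R^N.
\]
Primed symbols refer to a second point $\bu'$. Since $1+\|\bw\|^2\le R^{-2}\le e^{\|\bw\|^2}$ and $\cos\varphi_j\le e^{-\varphi_j^2/2}$,
\begin{equation}\label{eq:wR}
\sum\nolimits_jk_j\varphi_j^2\le2\log\frac1R,\qquad\text{and}\qquad 2(1-R)\le\|\bw\|^2\le6(1-R)\ \text{ if }R\ge\tfrac12.
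\end{equation}
Let $\A^\perp$ be the component of $\A$ orthogonal to $\cP(\be)$ and to the tangent space of $\mathcal M$ at $\cP(\be)$. The process $X_\bu:=\ip{\A^\perp}{\cP(\bu)}$ has covariance
\begin{equation}\label{eq:cov}
\E X_\bu X_{\bu'}=RR'\Big[\prod_j\Big(1+\frac{\ip{\bw_j}{\bw_j'}}{k_j}\Big)^{k_j}-1-\ip{\bw}{\bw'}\Big].
\end{equation}
For $\bu\in U\setminus\{\be\}$ define
\begin{gather*}
\sigma^2:=\frac{\E X_\bu^2}{(1-R)^2}=\frac{1-R^2-\sum_jk_js_j^2\hat r_j^2}{(1-R)^2},\qquad b_j:=\frac{s_j\hat s_j}{1-R},\\
\lambda:=\max\Big\{\frac13,\frac{1-R}{1+R}\Big\},\qquad\alpha:=\frac{\lambda t}{1-R},\qquad\by_j:=\lambda T_jb_j\bv_j.
\end{gather*}
Note that $b_j^2=1-\nu_j^2\le1$, where $\nu_j:=(r_j-\hat r_j)/(1-R)$.

\begin{lemma}\label{lem:peel}
Let $J\subset\{1,\ldots,d\}$. Let $\bar\bu$ be obtained from $\bu$ by replacing each $\bv_j$, $j\in J$, with a fixed unit vector of $\be_j^\perp$. Then
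\[
\E(\alpha X_\bu-\alpha'X_{\bu'})^2\le\sum_{j\in J}\|\by_j-\by_j'\|^2+D^2,\qquad\text{where } D^2:=\E(\alpha X_{\bar\bu}-\alpha'X_{\bar\bu'})^2.
\]
\end{lemma}
\begin{proof}
Put $q_j=\ip{\bv_j}{\bv_j'}$. For a multi-index $\bi$ with $0\le i_j\le k_j$, put $c_\bi=\prod_j\binom{k_j}{i_j}^{1/2}r_j^{k_j-i_j}s_j^{i_j}$. Then \eqref{eq:cov} equals $\sum_{|\bi|\ge2}c_\bi c_\bi'\prod_jq_j^{i_j}$. Passing to $\bar\bu$ does not change variances, so
\[
\E(\alpha X_\bu-\alpha'X_{\bu'})^2-D^2\le2\alpha\alpha'\sum_{|\bi|\ge2}c_\bi c_\bi'\Big(1-\prod_{j\in J}q_j^{i_j}\Big)\le\alpha\alpha'\sum_{j\in J}\sum_{|\bi|\ge2}i_jc_\bi c_\bi'\|\bv_j-\bv_j'\|^2.
\]
The numbers $c_\bi^2$ form a product of binomial laws. Hence $\sum_{|\bi|\ge2}i_jc_\bi^2=k_js_j^2-k_js_j^2\hat r_j^2=\|\by_j\|^2/\alpha^2$. By the Cauchy--Schwarz inequality, the $j$-th term on the right is at most $\|\by_j\|\|\by_j'\|\|\bv_j-\bv_j'\|^2\le\|\by_j-\by_j'\|^2$.
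\end{proof}

\begin{lemma}\label{lem:delta}
For each $\bu\in U\setminus\{\be\}$ there are numbers $\Delta_j$ such that $\sum_j\Delta_j\le\frac12\lambda t^2(1-\lambda\sigma^2)$ and
\[
\Delta_j\ge\ell_{N_j}(\|\by_j\|)-\lambda\ell_{N_j}(T_j),\qquad
\Delta_j\ge\begin{cases}t^2R^2\|\bw_j\|^2/8,&R\le1/2,\\ t^2\|\bw_j\|^2/(144\|\bw\|^2),&R>1/2.\end{cases}
\]
\end{lemma}
\begin{proof}
Write $\ell=\ell_{N_j}$. Suppose first that $R\le1/2$, so that $\lambda=(1-R)/(1+R)$. Take $\Delta_j=\frac12(Ts_j\hat r_j)^2$ with $T=T_j/(1+R)$. These numbers sum to exactly $\frac12\lambda t^2(1-\lambda\sigma^2)$, and they satisfy the second lower bound. Since $\|\by_j\|=Ts_j\hat s_j$, Lemma \ref{lem:key} gives
\[
\ell(\|\by_j\|)-\Delta_j\le\int_{RT}^T\ell'(s)\,ds\le\lambda\ell(T_j).
\]
The last step holds because $\ell'$ is convex and $[RT,T]$ has center $T_j/2$ and length $\lambda T_j$.

Suppose now that $R>1/2$, so that $\lambda=1/3$. Put $f(r)=(1-r)(1+R/r)$ and
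\[
\omega_j:=\frac{1-\nu_j}2=\frac{f(r_j)}{2(1-R)}.
\]
For $x,y\in(0,1]$ with $xy\ge R$ we have $f(x)+f(y)-f(xy)=(1-x)(1-y)(1-\frac R{xy})\ge0$. As $f(R)=2(1-R)$, it follows that $\sum_jk_j\omega_j\ge1$. Since also $\frac{1+R}{3(1-R)}\ge1$,
\[
1-\frac{\sigma^2}3\ge\sum_jk_j\Big[\omega_j-\frac13\Big(\omega_j\frac{1+R}{1-R}-\frac{s_j^2\hat r_j^2}{(1-R)^2}\Big)\Big].
\]
Using $R=r_j\hat r_j$, the expression in round brackets equals
\[
\frac{b_j^2}2-\nu_j\frac{(1-r_j)(1-\hat r_j)}{2(1-R)}\le\frac{b_j^2+\nu_j^-}2,\qquad\text{where }\nu_j^-:=\max\{-\nu_j,0\}.
\]
Let $\theta_j:=\min\{\omega_j,1-\omega_j\}=\omega_j-\nu_j^-$, so that $b_j^2=4\theta_j(1-\theta_j)$. The bound on the sum then holds with
\[
\Delta_j:=\frac{T_j^2}6\Big(\theta_j-\frac{b_j^2}6+\frac56\nu_j^-\Big)\ge\frac{T_j^2\omega_j}{18}.
\]
Since $r_j\ge1/2$, we have $k_jf(r_j)\ge k_j(1-r_j)\ge\|\bw_j\|^2/8$. With \eqref{eq:wR}, this gives the second lower bound. Finally, use the convexity of $\ell(T)+T^2/4$, and then Lemma \ref{lem:key} with $s=\hat r=\sqrt{\theta_j}$:
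\[
\ell\Big(\frac{T_jb_j}3\Big)+\frac{T_j^2b_j^2}{36}\le\frac23\ell\Big(\frac{T_jb_j}2\Big)+\frac{T_j^2b_j^2}{24}\le\frac{\ell(T_j)}3+\frac{T_j^2\theta_j^2}6+\frac{T_j^2b_j^2}{24}=\frac{\ell(T_j)}3+\frac{T_j^2\theta_j}6.
\]
This gives the first lower bound.
\end{proof}

\begin{proposition}\label{prop:global}
There are absolute constants $t_0\ge4$ and $C_0\ge1$ with the following property. If $t\ge t_0$, $I(t)\ge C_0K(t)$ and $x=\Theta'(t)$, then $\Theta''(t)\ge2t^{-2}$, and the event
\[
G:=\{|X_\bu|\le x(1-R)\text{ for all }\bu\in U\}
\]
has probability at least $1-t^{-4}$.
\end{proposition}
\begin{proof}
Write $I=I(t)$ and $K=K(t)$. Sort the indices $j\notin J_0$ into classes according to the value of $\lfloor\log_2N_j\rfloor$. Let $S$ be the union of the classes with more than $\sqrt t$ members, and let $J_1\supset J_0$ be the complement of $S$. By \eqref{eq:size} there are at most $C\log t$ classes. Hence $|J_1|\le\min\{d,C\sqrt t\log t\}$, and
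\begin{equation}\label{eq:J}
(|J_1|+1)\log t\le CK.
\end{equation}
If $S$ is empty, all terms referring to it below are omitted. Otherwise put $N_S=\sum_{j\in S}N_j$ and $Q=t^2/N_S\ge1/30$. Each $j\in S$ has $N_j\le2N_S/\sqrt t$, so $T_j^2/N_j\ge Q\sqrt t/2$. By \eqref{eq:log} and $\delta_{N_j}\le\log 2$,
\begin{equation}\label{eq:S}
\sum_{j\in S}L_j\ge\frac{N_S}2\log\frac{Q\sqrt t}8.
\end{equation}

By \eqref{eq:cubic} and the monotonicity of $\ell''$, we have $\frac12T_j^2|\ell_{N_j}''(T_j)|\le\eta_{N_j}(T_j)$ for every $j$. For $j\in S$ and $t_0$ large, \eqref{eq:ell} and \eqref{eq:log} give the stronger bound $\frac12T_j^2|\ell_{N_j}''(T_j)|\le N_j/2\le\eta_{N_j}(T_j)-\delta_{N_j}$. Thus $t^2\Theta''(t)/2\ge I-|J_1|\ge1$ when $C_0$ is large. This is the first claim.

For the second claim we cover $U\setminus\{\be\}$ by regions $V$ and estimate
\[
P_V:=\Prob{X_\bu>x(1-R)\text{ for some }\bu\in V}\le\E\sup_{\bu\in V}e^{\alpha X_\bu-\alpha^2\E X_\bu^2/2+\mu(\bu)},
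\]
where $\mu(\bu):=\lambda^2t^2\sigma^2/2-\lambda tx$. We take $J=J_0$ where $R\le t^{-2}$, and $J=J_1$ elsewhere. Since $tx=\Theta(t)+I$, Lemma \ref{lem:delta} gives
\begin{equation}\label{eq:mu}
\mu(\bu)\le-\frac I3+|J|-\sum_{j\in J}\ell_{N_j}(\|\by_j\|)-\sum_{j\notin J}(\lambda L_j+\Delta_j).
\end{equation}
For $j\in J$ and $t_0$ large we have $\|\by_j\|\le t^2$. Indeed, by \eqref{eq:size} and \eqref{eq:wR}, $k_jb_j^2$ is at most $18$ if $R\le t^{-2}$, and at most $16\log t$ if $t^{-2}<R\le1/2$. If $R>1/2$ it is at most $12$, because $\hat s_j^2\le2(1-R)$.

In each region we shall bound the quantity $D$ of Lemma \ref{lem:peel} by the Euclidean distance between two lists of coordinates. Each list consists of at most $|J|+2$ scalars in $[0,t^3]$ and some further vectors. We then apply Lemma \ref{lem:comp}, with $\by$ made up of this list and of $(\by_j)_{j\in J}$. Maximizing over each block of $\by$ separately turns the expectation into a product. By Lemma \ref{lem:W}(i), (iii) and \eqref{eq:J}, the scalars, the $\by_j$ and the first three terms of \eqref{eq:mu} contribute at most
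\[
e^{-I/3+|J|}(1+t^3)^{|J|+2}(4t^2)^{|J|}\le e^{-I/3+CK}.
\]
It remains to show that the further vectors and the last sum in \eqref{eq:mu} together contribute at most $e^{CK}$.

\emph{Case 1: $R\le t^{-2}$.} Here $\alpha\le t$ and $\E X_\bu^2\le1$. By \eqref{eq:contr} and the triangle inequality,
\[
D^2\le(1+t^{-2})\sum\nolimits_jT_j^2\|\bar\bu_j-\bar\bu_j'\|^2+2t^2(\alpha-\alpha')^2.
\]
Take the scalars $2t\alpha$ and $2T_j\varphi_j$, $j\in J_0$, and the vectors $(1+t^{-2})T_j\bu_j$, $j\notin J_0$. By concavity, $\ell_{N_j}((1+t^{-2})T_j)\le\ell_{N_j}(T_j)+N_j/t^2$. By Lemma \ref{lem:W}(iv) and \eqref{eq:size}, the vectors contribute at most $\exp(\sum_{j\notin J_0}L_j+CK)$. The last sum in \eqref{eq:mu} cancels $\sum_{j\notin J_0}L_j$ up to a constant, because $\Delta_j\ge0$, $1-\lambda\le2t^{-2}$ and
\[
\sum_{j\notin J_0}L_j\le\sum_{j\notin J_0}\big(\eta_{N_j}(T_j)-\delta_{N_j}+N_j\big)\le31t^2.
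\]

\emph{Case 2: $t^{-2}<R\le1/2$.} Split this range into at most $C\log t$ regions, on each of which $R_0\le R\le2R_0$ for some $R_0$. Put $\boldsymbol\zeta_j=\sqrt{k_j}\varphi_j\bv_j$. Then
\[
k_j\|\bu_j-\bu_j'\|^2=k_j\big(2-2\cos(\varphi_j-\varphi_j')+s_js_j'\|\bv_j-\bv_j'\|^2\big)\le\|\boldsymbol\zeta_j-\boldsymbol\zeta_j'\|^2.
\]
Since $\alpha=t/(1+R)$ and $R=\ip{\cP(\bar\bu)}{\cP(\be)}$, we have $D\le2t\|\cP(\bar\bu)-\cP(\bar\bu')\|$. So we may take the scalars $2t\|\boldsymbol\zeta_j\|$, $j\in J_1$, and the single vector $\by_S=2t(\boldsymbol\zeta_j)_{j\in S}\in\R^{N_S}$. We have $\|\boldsymbol\zeta_j\|\le\|\bw_j\|$, and $\|\by_S\|^2\le16t^2\log t$ by \eqref{eq:wR}. Lemma \ref{lem:delta} therefore gives
\[
\sum_{j\in S}\Delta_j\ge\frac\kappa2\|\by_S\|^2-N_S,\qquad\text{where }\kappa:=\frac{R_0^2}{16}+\frac1{8Q\log t}.
\]
By Lemma \ref{lem:W}(i), $\by_S$ and these $\Delta_j$ contribute at most $(e^2(1+1/\kappa))^{N_S/2}$. Throughout the region, $\lambda\ge1/3$ and $1-\lambda\le4R_0$. So, for $t_0$ large,
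\[
e^2(1+1/\kappa)\le C\min\{Q,R_0^{-2}\}\log t\le CQ^\lambda R_0^{-8R_0}\log t\le(Q\sqrt t/8)^\lambda.
\]
By \eqref{eq:S}, the contribution is cancelled by the term $-\lambda\sum_{j\in S}L_j$ in \eqref{eq:mu}.

\emph{Case 3: $1/2<R<1$.} View the bracket in \eqref{eq:cov} as a power series in the $\ip{\bw_j}{\bw_j'}$. It is dominated coefficientwise by $\sum_{i\ge2}\ip{\bw}{\bw'}^i/i!$, so the difference is a positive semidefinite kernel. Hence $D\le t\|F(\bar\bu)-F(\bar\bu')\|$, where
\[
F(\bu):=\beta\bigoplus_{i\ge2}\frac{\|\bw\|^{i-2}}{\sqrt{i!}}\Big(\frac{\bw}{\|\bw\|}\Big)^{\otimes i},\qquad\beta:=\frac{R\|\bw\|^2}{3(1-R)}.
\]
By \eqref{eq:wR}, $\beta\le2$ and $\|\bw\|^2\le3$. By \eqref{eq:contr} and $\sum_ii^23^i/i!<\infty$, $F$ is a Lipschitz function of $(\beta,\|\bw\|,\bw/\|\bw\|)$, with an absolute constant $C_1$. Take the scalars $C_1t\beta$, $C_1t\|\bw\|$ and $C_1t\|\bw_j\|/\|\bw\|$, $j\in J_1$, and the vector $\by_S=C_1t(\bw_j/\|\bw\|)_{j\in S}$. Lemma \ref{lem:delta} gives $\sum_{j\in S}\Delta_j\ge\kappa\|\by_S\|^2/2$ with $1/\kappa=72C_1^2$. For $t_0$ large, $1+1/\kappa\le(Q\sqrt t/8)^{1/3}$, and we conclude as in Case 2.

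Thus $P_V\le e^{-I/3+CK}$ for each of at most $C\log t$ regions. Since $X$ and $-X$ have the same law, $\Prob{G^c}\le C(\log t)e^{-I/3+CK}$. This is at most $t^{-4}$ when $C_0$ is large.
\end{proof}

Next we estimate the Hessian determinant. The coordinates $\bw$ are orthonormal on $\mathcal M$ at $\cP(\be)$. Let $H$ be the Hessian of $X$ at $\bw=0$. By \eqref{eq:cov}, its entries $H_{il}$, $i\le l$, are independent centered Gaussians. Their variances are $c_{il}$ for $i<l$ and $2c_{ii}$ on the diagonal, where $c_{il}=1-1/k_j$ if $i$ and $l$ both index coordinates of $\bw_j$, and $c_{il}=1$ otherwise. Since $\cP$ is injective on $U$,
\[
(2\pi)^{-N/2}\operatorname{vol}(\mathcal M)\ge\prod_j\frac{k_j^{N_j/2}\operatorname{vol}(\mathbb S^{N_j})}{2(2\pi)^{N_j/2}}=\prod_j\Big(\frac{ek_j}{N_j}\Big)^{N_j/2}e^{-\delta_{N_j}}=:\mathcal V.
\]
The polynomial $M(x):=\E\det(x\Id-H)$ is a weighted matching polynomial, and we use the recursion of Heilmann and Lieb \cite{hl} for it.

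\begin{lemma}\label{lem:det}
If $t>0$, $\Theta''(t)>0$ and $x=\Theta'(t)$, then
\[
\mathcal Ve^{-x^2/2}M(x)\ge e^{-I(t)},\qquad\E\det(x\Id-H)^2\le M(x)^2/\Theta''(t)^2.
\]
\end{lemma}
\begin{proof}
Let $a_j=\ell_{N_j}'(T_j)$ and $z_j=a_j^2/N_j$. For an index $i$ in block $j$, put $\gamma_i=\sqrt{k_j}a_j/N_j$. Then
\[
\sum\nolimits_l\gamma_l=x-t,\qquad x-\sum\nolimits_lc_{il}\gamma_l=t+a_j/\sqrt{k_j}=1/\gamma_i.
\]
Let $M_B$ be the expected principal minor of $x\Id-H$ on an index set $B$, with $M_\emptyset=1$. For $i\in B$,
\[
M_B=xM_{B\setminus\{i\}}-\sum_{l\in B\setminus\{i\}}c_{il}M_{B\setminus\{i,l\}}.
\]
Induction on $|B|$ gives $0<M_{B\setminus\{i\}}\le\gamma_iM_B$. In particular, $M'(x)/M(x)\le\sum_i\gamma_i=x-t$.

All this remains valid for larger $t$. Since $I'=t\Theta''$, the function $\log(\mathcal Ve^{-x^2/2}M(x))+I(t)$, with $x=\Theta'(t)$, has derivative $\Theta''(t)(M'(x)/M(x)-x+t)\le0$ in $t$. As $t\to\infty$,
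\[
\frac{x^2}2=\frac{t^2}2+N+o(1),\quad\log M(x)=N\log t+o(1),\quad\eta_{N_j}(T_j)=N_j\Big(\log\frac{T_j}{\sqrt{N_j}}-\frac12\Big)+o(1).
\]
So the function tends to $0$ and is therefore nonnegative. This is the first inequality.

For the second, expand the determinant over permutations. Split each fixed-point factor into $x$ and $-H_{ii}$, and each transposition factor into $-c_{il}$ and $-(H_{il}^2-c_{il})$. Group the terms by their random part, which is indexed by a family of disjoint unoriented cycles covering some set $B$. The deterministic factors sum to $M_{B^c}$. Distinct random parts are orthogonal, being distinct products of Hermite polynomials in independent variables. Cycles of length one, two and at least three contribute the second moments $2c_{ii}$, $2c_{il}^2$ and $4\prod c_{il}$, respectively; cycles of the last kind have two orientations. Put $\Gamma=(\gamma_ic_{il}\gamma_l)_{i,l}$. Since $M_{B^c}\le M(x)\prod_{i\in B}\gamma_i$,
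\[
\frac{\E\det(x\Id-H)^2}{M(x)^2}\le\sum_B\sum_{\pi\in{\rm Sym}(B)}2^{{\rm cycles}(\pi)}\prod_{i\in B}\Gamma_{i\pi(i)}\le\exp\Big(2\sum_{q\ge1}\frac{\operatorname{tr}\Gamma^q}q\Big).
\]
Let $\gamma^{(j)}$ be the part of $\gamma$ in block $j$, so that $\|\gamma^{(j)}\|^2=k_jz_j$. Then $\Id-\Gamma=Z-\gamma\gamma^\top$, where $Z=\Id+\sum_j\gamma^{(j)}\gamma^{(j)\top}/k_j$, and
\[
1-\gamma^\top Z^{-1}\gamma=1-\sum\nolimits_jk_jz_j/(1+z_j)=\Theta''(t).
\]
So $\Id-\Gamma$ is positive definite, with determinant $\Theta''(t)\det Z\ge\Theta''(t)$. As $\Gamma$ has nonnegative entries, its spectral radius is below $1$. The exponential above thus equals $\det(\Id-\Gamma)^{-2}\le\Theta''(t)^{-2}$.
\end{proof}

The last ingredient is a consequence of Ehrhard's inequality \cite{ehrhard}, used in a similar way in \cite{pv}: a finite convex function of a standard Gaussian vector has the same law as $q(g)$ for some convex nondecreasing $q:\R\to\R$.

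\begin{proposition}\label{prop:lower}
If the absolute constant $C_0$ is large enough, then $t\ge t_0$ and $I(t)\ge C_0K(t)$ imply
\[
\E\rho\ge\frac{\Theta(t)}t-C\frac{I(t)}t,\qquad\Var\rho\le C\frac{I(t)}{t^2}.
\]
\end{proposition}
\begin{proof}
Put $x=\Theta'(t)$. The convex function $\rho(\cdot)$ is differentiable almost everywhere, so the maximizer in $\mathcal M$ is almost surely unique, and $\A$ is normal to $\mathcal M$ there. Apply the area formula to the map that sends a point of the normal bundle of $\mathcal M$ to its normal vector. At the normal vector $y\cP(\be)+\A^\perp$, the Jacobian is $|\det(y\Id-H)|$. By orthogonal invariance we obtain the Kac--Rice identity
\[
\Prob{\rho>x}=\frac{\operatorname{vol}(\mathcal M)}{(2\pi)^{(N+1)/2}}\int_x^\infty e^{-y^2/2}\,\E\Big[|\det(y\Id-H)|\,\mathbf 1_{\{\rho(y\cP(\be)+\A^\perp)=y\}}\Big]dy.
\]
On the event $G$ we have $|yR+X_\bu|\le y$ for all $\bu\in U$ and $y\ge x$. By continuity and sign symmetry, the indicator then equals $1$.

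Take $y=\Theta'(s)$ with $t\le s\le t+1/t$. Then $\Theta''(s)\ge2t^{-2}$ and $I(s)\le I(t)+2$. Proposition \ref{prop:global}, Lemma \ref{lem:det} and the Cauchy--Schwarz inequality give
\[
\E[|\det(y\Id-H)|\mathbf 1_G]\ge M(y)-\frac{M(y)}{\Theta''(s)}\,t^{-2}\ge\frac{M(y)}2.
\]
Since $I(t)\ge\log t$, the first part of Lemma \ref{lem:det} now yields
\[
\Prob{\rho>x}\ge c\int_t^{t+1/t}e^{-I(s)}\Theta''(s)\,ds\ge ct^{-3}e^{-I(t)}\ge e^{-C_2I(t)}
\]
with an absolute constant $C_2\ge1$. In the other direction, Lemma \ref{lem:upper} and $tx=\Theta(t)+I(t)$ give $\Prob{\rho\ge x+h}\le e^{-th}$ for $h\ge0$, when $C_0$ is large.

Let $\rho$ have the law of $q(g)$ as above, and put $z_*=\sqrt{2C_2I(t)}\ge1$. The lower tail estimate gives $q(z_*)\ge x$. For $z\ge1$ we have $\Prob{g\ge z}\ge e^{-3z^2}$, so the upper tail estimate gives $q(z)\le x+3z^2/t$. By convexity, the right derivative satisfies $q'(z)\le(q(2z)-q(z))/z\le12z/t$ for $z\ge z_*$. Thus $0\le q'(z)\le12\max\{z,z_*\}/t$ for all $z$. Jensen's inequality gives $\E\rho\ge q(0)\ge x-12z_*^2/t$, and $x\ge\Theta(t)/t$. The Gaussian Poincar\'e inequality gives $\Var\rho\le\E q'(g)^2\le144(z_*^2+1)/t^2$.
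\end{proof}

\begin{proof}[Proof of Theorem \ref{th:all}]
At a minimizer $t$ of $\Theta(t)/t$ on $[4,\infty)$, the derivative $I(t)/t^2$ is nonnegative. Lemma \ref{lem:upper} and Jensen's inequality give $\E\rho\le\Psi+C/\log t$.

For the lower bound, take the least $t\ge t_0$ with $I(t)\ge C_0K(t)$. Either equality holds, or $t=t_0$ and $I(t)\le t_0^2/2$. In both cases $I(t)\le CK(t)$, so Proposition \ref{prop:lower} gives $\E\rho\ge\Psi-C/\log t$.

For both choices of $t$ we have $t\ge4$ and $d\le4t^2$ by \eqref{eq:size}. Hence $\log t\ge c\log(d+1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fixed}]
Apply Lemma \ref{lem:comp} and \eqref{eq:contr} on the full spheres, as in \cite{stojnic}. With Lemma \ref{lem:W}(ii), this gives for every $t>0$
\[
t\,\E\rho\le\log\E e^{t\rho}\le\frac{t^2}2+\sum_j\ell_{n_j}(T_j)=\frac{t^2}2+\sum_i\ell_{m_i}(t).
\]
Thus $\E\rho\le\Phi$.

Choose $t_p\ge t_0$, depending only on $p$, such that $K(t)=d\log t$ for $t\ge t_p$. Take the least $t\ge t_p$ with $I(t)\ge C_0K(t)$. As in the previous proof, $d\le I(t)\le C_p\log t$. The function $m\mapsto\ell_m(T)$ is concave and vanishes at $m=0$, so $\ell_{n_j}(T_j)-\ell_{N_j}(T_j)\le\ell_1(T_j)\le C_p\log t$. Proposition \ref{prop:lower} therefore gives
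\[
\E\rho\ge\Phi-C_p\frac{\log t}t,\qquad\Var\rho\le C_p\frac{\log t}{t^2}.
\]
Since $\tau\le\sqrt{m_2}$, it remains to show that $t\ge c\tau$.

From $I(t)\ge d$ and $N_j\ge n_j/2$ we get $\sum_i\eta_{m_i/2}(t)\le t^2/2$. Applying \eqref{eq:cubic} to the terms $i=1,2$ yields $\eta_{m_3/2}(t)\le t^3/\sqrt{m_2}$. If $t^2\le m_3/2$, then \eqref{eq:eta} gives $t\ge\sqrt{m_2}/6\ge\tau/6$. Otherwise \eqref{eq:eta} gives
\[
t^3\ge\frac{m_3\sqrt{m_2}}{20}\log\frac{et}{\sqrt{m_3/2}}.
\]
The logarithm is at least $1$, so $t\ge cm_2^{1/6}m_3^{1/3}$. The logarithm is then at least $c\log(em_2/m_3)$, and $t\ge c\tau$ follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:thin}]
Put $\beta=m_1^{-1/2}+m_2^{-1/2}$, $\Lambda=(m_3+\cdots+m_p)\log(m_2/m_3)$ and $t_*=(\Lambda/\beta)^{1/3}$. Then $t_*$ has the same order as $\tau$. Also $t_*/\sqrt{m_2}\to0$ and $\log(t_*/\sqrt{m_3})\sim\frac16\log(m_2/m_3)$. We have $\Phi-\sqrt{m_1}-\sqrt{m_2}=\inf_t(f_1(t)+f_2(t))$, where
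\[
f_1(t)=\sum_{i=1}^2\frac1t\int_0^t\Big(\sqrt{m_i+\tfrac{s^2}4}-\sqrt{m_i}\Big)ds,\qquad f_2(t)=\frac1t\sum_{i\ge3}\ell_{m_i}(t).
\]
Both functions are nonnegative, $f_1$ increases and $f_2$ decreases. Let $t=yt_*$ with $y$ in a compact subset of $(0,\infty)$. Taylor expansion gives $f_1(t)\sim\beta t^2/24$. For $i\ge3$, \eqref{eq:log} gives $\ell_{m_i}(t)=m_i\log(t/\sqrt{m_3})+O(m_3)$, so $f_2(t)\sim\Lambda/(6t)$. Both estimates are uniform in $y$, and monotonicity confines the infimum to such a compact set. Hence
\[
\inf_t(f_1+f_2)\sim\frac\Lambda{t_*}\min_{y>0}\Big(\frac{y^2}{24}+\frac1{6y}\Big)=2^{-7/3}\beta^{1/3}\Lambda^{2/3}.
\]
The error in Theorem \ref{th:fixed} is $o(\Lambda/t_*)$, because $\log m_2=\log(m_2/m_3)+\log m_3=o(\Lambda)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:zmc}]
By \eqref{eq:zmc}, the variables $\rho_z/\sqrt p$, $\rho_m/\sqrt2$ and $\rho_c/\sqrt2$ have the law of $\rho$ for the respective lists
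\[
(n/p,\ldots,n/p),\qquad(n/2,n/2,m/2,m/2),\qquad(n,n/2,n/2).
\]
Since $\Phi$ is homogeneous of degree $1/2$, the asymptotic formulas follow from Theorem \ref{th:fixed} and Corollary \ref{cor:thin}. Finally, the Cauchy--Schwarz inequality gives $\sqrt{m+s^2/4}\ge\frac{2\sqrt2}3\sqrt m+\frac s6$, so $\ell_m(t)/t\ge\frac{2\sqrt2}3\sqrt m-\frac t6$. Therefore
\[
\Phi(2,1,1)\ge\tfrac{2\sqrt2}3(\sqrt2+2)=\tfrac43(1+\sqrt2).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{abc} A. Auffinger, G. Ben Arous, and J. \v Cern\'y. Random matrices and complexity of spin glasses. \emph{Comm. Pure Appl. Math.}, 66:165--201, 2013.
\bibitem{bc} Z. Bao and G. Cipolloni. Numerical radius of non-Hermitian random matrices. Preprint, 2025.
\bibitem{bs} E. Bates and Y. Sohn. Balanced multi-species spin glasses. Preprint, 2025.
\bibitem{cm} H.-B. Chen and J.-C. Mourrat. Free energy of non-convex multi-species spherical spin glasses. arXiv:2609.32710, 2026.
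\bibitem{cw} S. Chr\'etien and T. Wei. Sensing tensors with Gaussian filters. arXiv:1505.08049, 2015.
\bibitem{dm1} S. Dartois and B. McKenna. Injective norm of real and complex random tensors I: From spin glasses to geometric entanglement. arXiv:2404.03627, 2024.
\bibitem{dm2} S. Dartois and B. McKenna. A moment-based approach to the injective norm of random tensors. arXiv:2603.01342, 2026.
\bibitem{ehrhard} A. Ehrhard. Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.}, 53:281--301, 1983.
\bibitem{hl} O. J. Heilmann and E. H. Lieb. Theory of monomer-dimer systems. \emph{Comm. Math. Phys.}, 25:190--232, 1972.
\bibitem{hs} B. Huang and M. Sellke. A constructive proof of the spherical Parisi formula. arXiv:2311.15495, 2023.
\bibitem{kivimae} P. Kivimae. The ground state energy and concentration of complexity in spherical bipartite models. \emph{Comm. Math. Phys.}, 403, 2023.
\bibitem{mourtada} J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.
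\bibitem{pv} G. Paouris and P. Valettas. A Gaussian small deviation inequality for convex functions. \emph{Ann. Probab.}, 46:1441--1454, 2018.
\bibitem{stojnic} M. Stojnic. Ground state energies of multipartite $p$-spin models -- partially lifted RDT view. arXiv:2509.05916, 2025.
\bibitem{subag} E. Subag. TAP approach to multispecies spherical spin glasses II: The free energy of the pure models. \emph{Ann. Probab.}, 51, 2023.
\bibitem{sz} E. Subag and O. Zeitouni. The extremal process of critical points of the pure $p$-spin spherical spin glass model. \emph{Probab. Theory Related Fields}, 168:773--820, 2017.
\bibitem{ts} R. Tomioka and T. Suzuki. Spectral norm of random tensors. arXiv:1407.1870, 2014.
\bibitem{yang} Y. Yang. On the largest singular value/eigenvalue of a random tensor. arXiv:2106.07433, 2021.
\end{thebibliography}

\end{document}
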